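# A Sharp Gain Threshold for Meta-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In meta-optimization, a player faces $N$ optimization episodes of length $T$ and competes with the best optimizer in a class. Chen and Hazan cast this task as nonstochastic control and state a meta-regret bound of $\tilde O(\sqrt{NT})$ for convex quadratics. Their benchmark optimizers are driven by gradients taken along the player's own trajectory, so the player and the benchmark form a feedback loop.

We determine how strong this feedback can be. Let $\Gamma$ be the smoothness of the losses times the total norm allowed for the benchmark's coefficients. If $\Gamma>1$ and $T\gtrsim\log N$, every algorithm suffers meta-regret $\Omega(NT)$, already in the plane and against two fixed optimizers. If $\Gamma<1$, an efficient algorithm attains the optimal rate $\sqrt{NT}$.

The earlier analysis covers $\Gamma=O(1/\log^2 NT)$ and treats larger values by rescaling the losses, which changes the benchmark. Our lower bound shows that against the unscaled benchmark, no algorithm has the stated guarantee. For deterministic and stochastic losses there is no threshold, and our algorithm attains $O(\sqrt{NT})$ for every $\Gamma$.

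## 1 Introduction.

Choosing the parameters of a gradient method is a nonconvex problem. Chen and Hazan (2023a,b) relax it by competing with optimizers that respond linearly to the gradients the player has observed. The larger the permitted response, the more methods the guarantee covers. We ask how large it can be.

### 1.1 The setting and the benchmark.

There are $N$ episodes of $T$ steps. At step $t$ of episode $i$, the player chooses $x_{t,i}\in\mathbb R^d$, is shown a function $f_{t,i}$, and pays $f_{t,i}(x_{t,i})$. The first iterate of each episode is prescribed, and $\|x_{1,i}\|\le R$. We usually omit the index $i$. Every loss is *admissible*: it is quadratic, its Hessian satisfies $0\preceq H_t\preceq\beta I$, and $\|\nabla f_t(0)\|\le b$.

Fix a weight decay $\delta\in(0,\frac12]$ and a base learning rate $\eta\in[0,\frac1{8\beta}]$, and let $a=1-\delta$. With $x_0=x_1$, write
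$$g_t=\nabla f_t(x_t),\qquad w_t=\nabla f_t(x_{t-1}),$$
and let $w_t=0$ for $t\le0$. We call $w_t$ the disturbance. The benchmark optimizer with parameter $M=(M^1,\dots,M^L)$ starts each episode from $y_0=y_1=x_1$, $\hat g_0=0$, and follows
$$y_{t+1}=ay_t-\eta\hat g_{t-1}+\sum_{l=1}^LM^lw_{t-l},\qquad \hat g_t=H_t(y_t-y_{t-1})+w_t.\tag{1}$$
This is the benchmark of Chen and Hazan (2023a, Section 4.1), and $\hat g_t$ is their pseudo-gradient. We clear the disturbance memory between episodes. Our lower bound already holds for $N=1$, where this convention plays no role.

For radii $r_1,\dots,r_L>0$, define the class and its **gain** by
$$\mathcal M=\{M:\|M^l\|\le r_l\text{ for all }l\},\qquad \Gamma=\beta\sum_{l=1}^Lr_l.$$
The performance measure is
$$\mathrm{MetaRegret}=\sum_{i,t}f_{t,i}(x_{t,i})-\min_{M\in\mathcal M}\sum_{i,t}f_{t,i}(y_{t,i}(M)).$$

#### Why does the gain matter?

The player pays for $f_t$ at $x_t$, but the disturbance is measured at $x_{t-1}$. A rank-one quadratic form that vanishes at $x_t$ costs nothing, yet it can produce a large disturbance. When the gain is high enough, these disturbances push a benchmark optimizer along an expanding spiral for as long as the player follows it. A player who leaves the spiral can be charged in proportion to its radius. A player who stays reaches a radius at which one coin flip separates two nearby optimizers by $\Omega(NT)$.

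### 1.2 Our contributions.

We show that the threshold is at gain one, whatever the values of $\delta$, $\eta$ and $L$.

> **Theorem 1 (Informal).** If $\Gamma>1$ and $T\gtrsim\log N$, every algorithm has worst-case expected meta-regret $\Omega(NT)$.
>
> **Theorem 2 (Informal).** If $\Gamma<1$, an efficient algorithm has meta-regret $O(\sqrt{NT})$, and this rate is optimal.

This threshold differs from the one at which the optimizers become unstable. With $\eta=0$, the optimizer $M^1=(\Gamma/\beta)I$, run on its own gradients of $\frac\beta2\|x\|^2$, diverges as soon as $\Gamma>\delta$. The constant one comes instead from the identity
$$\|x'-ax\|^2=\|x-ax'\|^2+(1-a^2)\big(\|x'\|^2-\|x\|^2\big).\tag{2}$$
Take $x=x_t$ and $x'=x_{t-1}$. The left side controls the part of the disturbance that the player does not pay for. The first term on the right is the squared size of the update, and the last term telescopes.

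The consequences depend on the optimization setting.

**Adversarial optimization.** The class used by Chen and Hazan has $\Gamma>1$ whenever $\beta\ge1$. Their $\tilde O(\sqrt{NT})$ bound therefore cannot hold for that class and the original losses (Section 3.1). The obstruction appears even in tuning one scalar learning rate, once its range extends beyond $\eta+(1+\delta/2)/\beta$.

**Deterministic and stochastic optimization.** If the losses within each episode are i.i.d., our algorithm has expected meta-regret $O(\sqrt{NT})$ at every gain. This establishes the rate for the unscaled class in these two settings.

### 1.3 Related work.

#### Meta-optimization and nonstochastic control.

The setting and the benchmark are due to Chen and Hazan (2023a,b), who build on the controller of Agarwal et al. (2019). We know of no earlier lower bound for this benchmark above the order $\sqrt{NT}$. Xu (2026) characterizes regret against general policy classes for known linear systems with bounded disturbances. Our algorithm shares with his the idea of following a counterfactual trajectory chosen by an online learner.

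#### Lower bounds for control.

Chen and Hazan (2021) prove lower bounds exponential in the dimension for unknown systems. Minasyan et al. (2021) rule out sublinear regret for unknown time-varying systems. In our construction the dimension is two, the dynamics are revealed after every step, and all the dynamics matrices contract one norm.

#### Unbounded losses and adaptive control.

Jacobsen and Cutkosky (2023) study online learning with linearly growing gradients, and use regularization to cancel the effect of this growth. Our shrinkage step has the same purpose. Their bounds depend on the size of the comparator, which in our problem is determined by the player. Normalizing signals and exponentially weighted norms are standard in robust adaptive control (Ioannou and Sun, 1996). Our threshold is analogous to that field's minimum-phase condition, under which small outputs force small internal signals.

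### 1.4 Organization.

Section 2 records a contraction property of (1). Section 3 gives the algorithm, the formal theorems and a short example. Section 4 contains the proofs.

## 2 The dynamics of the benchmark.

Let $z_t=(y_t,y_{t-1},\hat g_{t-1})$ and $u_t=\sum_lM^lw_{t-l}$. Then (1) reads
$$z_{t+1}=A(H_t)z_t+(u_t,0,w_t),\qquad A(H)(y,y',g)=\big(ay-\eta g,\ y,\ H(y-y')\big).$$
Define the norm $\|(y,y',g)\|_*=\|y\|+\frac12\|y-y'\|+\frac1{4\beta}\|g\|$.

**Lemma 1.** If $\|H\|\le\beta$, then $\|A(H)z\|_*\le(1-\delta/2)\|z\|_*$.

*Proof.* The left side is at most $(1-\delta/2)\|y\|+\frac14\|y-y'\|+\frac32\eta\|g\|$. Now use $\frac32\eta\le\frac34\cdot\frac1{4\beta}$ and $\frac34\le1-\delta/2$. ∎

#### Normalization.

Replace each loss $f$ by $x\mapsto(\beta/b^2)f(bx/\beta)$, multiply all iterates by $\beta/b$, and replace $(\eta,M)$ by $(\beta\eta,\beta M)$. This preserves (1) and $\Gamma$, and multiplies the meta-regret by $\beta/b^2$. Except in Section 3.1, we assume from now on that $\beta=b=1$. Lemma 1 then gives
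$$\|z_{t+1}\|_*\le(1-\delta/2)\|z_t\|_*+\tfrac32\|u_t\|+\tfrac14\|w_t\|.\tag{3}$$

## 3 Algorithm and main theorem statements.

The adversary in our lower bound sees the player's past iterates, but not the current one. Randomized algorithms are assumed to have integrable iterates, so that their expected regret is defined.

**Theorem 3.** Let $d\ge2$ and $x_{1,i}=0$ for all $i$. Consider either of the classes

- (a) $\mathcal M$, with $\Gamma>1$;
- (b) $\{M^1=-mI:0\le m\le\bar m\}$, with $L=1$ and $\bar m>1+\delta/2$.

There are two members $M_+,M_-$ of the class and constants $c,C>0$, depending only on the class, $\delta$ and $\eta$, with the following property. For every $N\ge1$ and $T\ge C\log(2N)$, there is a randomized adversary with admissible losses against which every algorithm satisfies
$$\mathbb E\Big[\sum_{i,t}f_{t,i}(x_{t,i})-\min_{\pm}\sum_{i,t}f_{t,i}(y_{t,i}(M_\pm))\Big]\ge cNT.$$
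In particular, each deterministic algorithm has meta-regret at least $cNT$ on some fixed sequence of losses.

For the upper bound, write $M^l=r_l\Theta^l$ with $\Theta\in\mathcal B=\{\Theta:\|\Theta^l\|\le1\text{ for all }l\}$. By (1), $y_t(\Theta)=y_t(0)+G_t\Theta$ for a linear map $G_t$. Both terms are known before step $t$ and can be updated in time polynomial in $d$ and $L$. Set
$$q=1-\frac\delta{2L},\qquad X_t=1+R+(2\Gamma+1)\sum_{k=1}^{t-1}q^{t-1-k}\|w_k\|,\qquad B=2\Big(1+R+\frac{2\Gamma+1}{1-q}\Big).$$

> **Algorithm 1: Shrunken tracking.**
>
> Input: $\varepsilon\in(0,1]$. Set $\alpha=\varepsilon/(B^2\sqrt{NT})$ and $\Theta=0$. At each step $t$ of each episode:
>
> 1. If $X_t\le B$, set the mode to *on*. If $\alpha X_t^2>\varepsilon$, set it to *off*. If neither holds, keep the mode.
> 2. If $t=1$, play the prescribed point.
> 3. If $t>1$ and the mode is on, play $x_t=y_t(\Theta)/(1+\alpha X_t^2)$. Then replace $\Theta$ by the Frobenius projection of $\Theta-\alpha G_t^\top g_t$ onto $\mathcal B$.
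> 4. If the mode is off, play $x_t=0$.

The two conditions in line 1 exclude each other. Every episode begins in the on mode, since $X_1\le B$.

**Theorem 4.**

- (a) Let $\Gamma<1$ and $\varepsilon=(1-\Gamma)\delta/(1000L)$. On every admissible sequence, Algorithm 1 satisfies $\mathrm{MetaRegret}\le C\sqrt{NT}$, where $C$ is polynomial in $d,L,R,1/\delta$ and $1/(1-\Gamma)$.
- (b) Let $\Gamma$ be arbitrary and $\varepsilon=1$. Suppose the losses are admissible and independent, with $f_{t,i}\sim\mathcal D_i$. Then $\mathbb E[\mathrm{MetaRegret}]\le C\sqrt{NT}$, where $C$ is polynomial in $d,L,R,1/\delta$ and $\Gamma$.

The usual random-sign argument shows that this rate is optimal. Let $f_t(x)=\xi_tx[1]$ with independent uniform signs $\xi_t$, and consider the two optimizers $M^1=\pm r_1I$, with all other coefficients zero. They and the player all have expected loss zero. So the expected meta-regret is at least
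$$r_1\,\mathbb E\Big|\sum_{i,t}\sum_{k\le t-2}a^{t-2-k}\xi_{t,i}\xi_{k,i}\Big|\ge\frac{r_1}9\sqrt{N(T-2)}.$$
Here we used Hölder's inequality and Bonami's inequality $\|F\|_4\le3\|F\|_2$ for quadratic polynomials in independent signs (O'Donnell, 2014, Chapter 9).

### 3.1 The benchmark class of Chen and Hazan.

Chen and Hazan assume $(\kappa,\gamma)$ sequential stability: every product of $k$ consecutive matrices $A(H_t)$ has operator norm at most $\kappa^2(1-\gamma)^k$. They take $r_l=\kappa^3(1-\gamma)^l$ and $L=\Theta(\log NT)$. By Lemma 1, every admissible sequence is sequentially stable, with $\gamma=\delta/2$ and $\kappa$ depending only on $\beta$. Their assumptions on gradients and starting points also hold in our setting.

**Corollary 5.** Let $\beta\ge1$ and $d\ge2$, and fix sequential stability parameters $(\kappa,\gamma)$ valid for all admissible sequences. Against the class with $r_l=\kappa^3(1-\gamma)^l$, every algorithm has worst-case expected meta-regret at least $cNT$ for $T\ge C\log(2N)$. The constants do not depend on $L$.

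*Proof.* We have $\kappa^2(1-\gamma)\ge\|A(H_t)\|\ge\sqrt{1+a^2}$, so $r_1>1$. The class therefore contains a class with $L=1$ and gain $\beta r_1>1$. Apply Theorem 3(a) to this subclass. ∎

This conflicts with the quadratic theorem in Section 4 of Chen and Hazan (2023a) as it is stated. The discrepancy comes from one step. Their proof assumes a smoothness parameter at most $\beta_0=\gamma(1-\gamma)^2/(10^3\kappa^5L^2)$, and otherwise multiplies the losses by $\beta_0/\beta$. This also multiplies the gradients that drive (1). In terms of the original losses, the resulting comparators have parameters $(\beta_0/\beta)(\eta,M)$, and their gain is at most $1/(500L^2)$. Our results are consistent with their bound for this smaller class.

### 3.2 Example: two fixed sequences.

For $\eta=0$ and a larger gain, there is a short proof with an oblivious adversary. Let $N=1$, $d=2$, $x_1=0$ and $T=3n+3$. Define $Q_\pm x=(x[1],\pm x[1])$, and take $M^1=Q_\pm$ and $M^2=-aQ_\pm$. Then $y_t=Q_\pm w_{t-2}$.

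For $t<T$, let $f_t(x)$ equal $\frac12(x[1]+1)^2$, $0$ or $-x[1]$, according as $t\equiv1,2$ or $0\pmod 3$. Let $f_T(x)=\xi x[2]$ for a uniform sign $\xi$.

At the $n+1$ quadratic steps both optimizers are at the origin, so each such step contributes at least $-\frac12$ to the regret. Step $3j\le3n$ contributes $x_{3j-3}[1]+1-x_{3j}[1]$. The last step contributes $|x_{3n}[1]+1|$ in expectation over $\xi$. The sum telescopes, and every algorithm has expected meta-regret at least $(n+1)/2=T/6$.

## 4 Proof of main theorems.

Notation introduced in Section 4.1 is local to that section.

### 4.1 Proof of Theorem 3.

It suffices to treat $d=2$, since the losses may ignore the other coordinates. Identify $\mathbb R^2$ with $\mathbb C$, and complex numbers with the corresponding multiplication maps. For $y\ne0$, let $P_yx=\mathrm iy\operatorname{Im}(x/y)$. This is the orthogonal projection onto $y^\perp$.

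A *spiral* consists of a nonreal $\lambda$ with $|\lambda|>1$, a number $h\in(0,1)$, and a probability vector $(p_1,\dots,p_L)$. It determines
$$\omega=\mathrm ih\operatorname{Im}(1/\lambda),\qquad \phi_*=\frac{\omega\lambda}{\lambda-a},\qquad m_l=\frac{p_l\lambda^{l+1}}{\phi_*}.$$
These satisfy
$$hP_{\lambda^j}\lambda^{j-1}=\omega\lambda^j,\qquad \omega\sum_lm_l\lambda^{-l}=\lambda-a.\tag{4}$$
Fix the spiral provided by Lemma 2 below. From here on, $y_t,\hat g_t,z_t$ refer to the optimizer $M=(m_1,\dots,m_L)$. Define
$$e_t=x_t-y_t,\qquad D_t=1+|y_t|+|y_{t-1}|+|e_{t-1}|,\qquad \phi_t=a\phi_{t-1}+w_t,$$
with $\phi_t=0$ for $t\le0$ in each episode.

We choose constants in the following order: a small $\varepsilon$, a large integer $J\ge L+2$, a small $s\le\varepsilon$, and a small $\nu$. Constants written $K,K_0,K_1,\dots$ depend only on the spiral, $\delta$ and $\eta$. Constants written $C,c$ may also depend on $\varepsilon,J,s$, but not on $\nu,N,T$.

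#### The adversary.

All losses have the form
$$f_t(x)=\tfrac12\langle x-y_t,H_t(x-y_t)\rangle+\xi_t\langle\zeta_t,x-y_t\rangle.\tag{5}$$
Here $H_t$ and $\zeta_t$ are determined by the past, and $\xi_t$ is a fresh uniform sign. Thus
$$w_t=H_t(x_{t-1}-y_t)+\xi_t\zeta_t,\qquad \hat g_t=H_te_{t-1}+\xi_t\zeta_t.\tag{6}$$
Put $\mu_t=s/D_t$, $V_t=\|z_t\|_*+|\phi_{t-1}|$ and $K_0=\frac8\delta(1+\sum_l|m_l|)$. By (3),
$$V_{t+1}\le(1-\delta/2)V_t+\frac{\delta K_0}4\max_{0\le l\le L}|w_{t-l}|.\tag{7}$$
Call a time $t$ *cold* if $V_t\le K_0s$ and $|w_{t-1}|,\dots,|w_{t-L}|\le s$. The first time of every episode is cold.

The adversary plays in *cycles*. A cycle starts at each cold time $t\le T/2$ at which none is running. Outside cycles the loss is zero. Within a cycle we index the steps by $j=1,2,\dots$, and indices $j\le0$ refer to the preceding steps. Set $\rho_j=s$ for $0\le j\le J$. Later values of $\rho_j$ are defined below, and the *scale* at step $j$ is $\sigma_j=|\lambda|^j\rho_{j-1}$.

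Before step $j$, the adversary checks for two events:

- a *deviation*, meaning $|e_{j-1}|>\varepsilon\sigma_j$;
- a *misfire*, meaning $2\le j\le J+1$ and $\xi_{j-1}=-1$.

If either occurs, the rest of the cycle consists of **cooling** steps, with $H_t=\mu_tI$ and $\zeta_t=0$. Cooling lasts at least one step and ends as soon as the next time is cold. If neither event occurs, step $j$ is one of the following.

- **Ignition** ($j\le J$). Take $H_j=hP_{\lambda^j}+\mu_jI$ and $\zeta_j=s\phi_*\lambda^j-a\phi_{j-1}-H_j(x_{j-1}-y_j)$. If $\xi_j=1$, this gives $\phi_j=\rho_j\phi_*\lambda^j$.
- **Growth** ($j>J$ and $\sigma_j<NT$). Take $H_j=h_jP_{y_j}+\mu_jI$ and $\zeta_j=0$. The numbers $h_j\ge0$ and $\rho_j>0$ are chosen so that $\phi_j=\rho_j\phi_*\lambda^j$.
- **Bet** ($j>J$ and $\sigma_j\ge NT$). Take $H_j=0$ and $\zeta_j=y_j/|y_j|$. No further cycles are played, and all later losses in all episodes are zero.

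Call ignition, growth and cooling steps *active*. Let $\tau$ be the time of the bet, and set $y_\tau=0$ if there is none. Define
$$W=|y_\tau|+\sum_{\text{active}}|e_t|.$$

*Proof of Theorem 3.* By Lemmas 3 and 4, the adversary is well defined, its losses are admissible, and $|H_ty_t|\le1$ at every step. Let
$$M_\pm^1=\eta+(1\pm\nu)(m_1-\eta),\qquad M_\pm^l=(1\pm\nu)m_l\quad(l\ge2).$$
By Lemma 2, both belong to the class when $\nu$ is small. Since $x_1=0$, the solution of (1) is linear in $(M^1-\eta I,M^2,\dots,M^L)$. Hence $y_t(M_\pm)=(1\pm\nu)y_t$, and (5) gives
$$\min_\pm\sum f_t(y_t(M_\pm))=\frac{\nu^2}2\sum\langle y_t,H_ty_t\rangle-\nu\Big|\sum\xi_t\langle\zeta_t,y_t\rangle\Big|.$$
The first sum on the right is at most $\sum_{\text{active}}D_t$. If there is a bet, the last nonzero term of the second sum is $\xi_\tau|y_\tau|$. Conditioning on the past at time $\tau$ shows that the absolute value has expectation at least $\mathbb E|y_\tau|$.

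For the player, the linear terms in (5) have mean zero. At active steps $H_t\succeq\mu_tI$, so the quadratic term is at least
$$\frac{s|e_t|^2}{2D_t}\ge\nu|e_t|-\frac{\nu^2}{2s}D_t.$$
As $s\le1$, the expected regret against $\{M_+,M_-\}$ is at least
$$\nu\,\mathbb EW-\frac{\nu^2}s\,\mathbb E\sum_{\text{active}}D_t.$$
Lemma 5 gives $\mathbb E\sum_{\text{active}}D_t\le C\,\mathbb EW$ and $\mathbb EW\ge cNT$. Taking $\nu\le s/(2C)$ completes the proof. ∎

#### 4.1.1 Choosing the spiral.

**Lemma 2.** In case (a), some spiral has $|m_l|<r_l$ for all $l$. In case (b), some spiral has $m_1\in(-\bar m,0)$.

*Proof.* (a) Take $p_l=r_l/\Gamma$. Let $h\to1$, and let $\lambda\to a+\mathrm i\sqrt{1-a^2}$ from outside the unit circle. Both $|\omega|$ and $|\lambda-a|$ tend to $\sqrt{1-a^2}$. So $|\phi_*|\to1$ and $|m_l|\to r_l/\Gamma<r_l$.

(b) Take $\lambda=u+\mathrm iv$ with $u>a$ and $v=\sqrt{u(u-a)}$. Then
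$$|\lambda|^2=u(2u-a),\qquad \lambda(\lambda-a)=\mathrm iv(2u-a),\qquad m_1=-\frac{(2u-a)|\lambda|^2}h.$$
Let $h\to1$ and let $u$ decrease to $(a+\sqrt{a^2+8})/4$, which exceeds $a$. Then $|\lambda|$ decreases to $1$, and $-m_1\to(\sqrt{a^2+8}-a)/2\le1+\delta/2$. ∎

#### 4.1.2 Keeping the benchmark on the spiral.

The next lemma shows that ignition brings the state close to $\bar z_j=s(\lambda^j,\lambda^{j-1},0)$.

**Lemma 3.** There is a constant $K_1$ with the following property. If $j\le J+1$ and the first $j-1$ steps of a cycle are ignition steps with sign $+1$, then $\|z_j-\bar z_j\|_*\le K_1s$. Moreover, for $s$ small enough, every ignition loss is admissible and satisfies $|H_jy_j|\le1$ and $|w_j|\le1$.

*Proof.* The cycle starts cold, so $|w_1|\le Ks$. For $2\le k<j$ we have $w_k=\phi_k-a\phi_{k-1}=s\omega\lambda^k$. The first claim for $j\le L+2$ therefore follows from (7).

For $L+2\le k<j$, the identities (4) give $\bar z_{k+1}=A(hP_{\lambda^k})\bar z_k+(u_k,0,w_k)$. Subtracting this from the recursion for $z_{k+1}$,
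$$z_{k+1}-\bar z_{k+1}=A(hP_{\lambda^k})(z_k-\bar z_k)+\big(0,0,\mu_k(y_k-y_{k-1})\big).$$
The last term has norm at most $s$. Lemma 1 now proves the first claim, with $K_1$ independent of $J$.

Consequently, at an ignition step each of $|y_j|$, $|y_{j-1}|$, $|e_{j-1}|$ and $|\phi_{j-1}|$ is at most $Ks|\lambda|^J$. A bound of the same form follows for $|\zeta_j|$, $|w_j|$ and $|\nabla f_j(0)|$. Also $0\preceq H_j\preceq(h+s)I$. The second claim follows by taking $s$ small. ∎

We fix $J$ so that $K_1\le\varepsilon|\lambda|^J$. During growth the adversary has one free parameter, $h_j$, and uses it to keep the argument of $\phi_j$ exact. This prevents the player's errors from accumulating.

**Lemma 4.** For $\varepsilon$ small enough, every growth step is well defined and satisfies
$$0\le h_j\le1-\mu_j,\qquad |w_j|\le3\sigma_j,\qquad |\lambda|^{1/2}\le\sigma_{j+1}/\sigma_j\le|\lambda|^2.$$
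At growth and bet steps, $|y_j|\ge\sigma_j/2$. Growth, cooling and bet losses are admissible and satisfy $|H_ty_t|\le1$.

*Proof.* Write
$$Y=\frac{y_j}{\rho_{j-1}\lambda^j},\qquad U=\frac{x_{j-1}}{\rho_{j-1}\lambda^j},\qquad \chi=\frac{\rho_j}{\rho_{j-1}}-1.$$
By (6) and $\phi_*(1-a/\lambda)=\omega$, the requirement $\phi_j=\rho_j\phi_*\lambda^j$ becomes
$$\chi\phi_*+\omega=h_j\,\mathrm iY\operatorname{Im}(U/Y)+\mu_j(U-Y).\tag{8}$$
This is a system of two real linear equations in $(\chi,h_j)$. At $(Y,U,\mu_j)=(1,1/\lambda,0)$ it has the solution $(0,h)$. It is nonsingular there: the coefficient of $h_j$ is nonzero and purely imaginary, while $\operatorname{Re}\phi_*\ne0$ because $\lambda/(\lambda-a)$ is not real. Taking the inner product of (8) with $Y$ gives
$$\chi\langle\phi_*,Y\rangle=\mu_j\langle U-Y,Y\rangle-\operatorname{Im}\omega\,\operatorname{Im}Y.$$
Hence there are $\varepsilon_0\in(0,\frac12]$ and $K_2$, depending only on the spiral and $\delta$, such that whenever $|Y-1|$, $|U-1/\lambda|$ and $\mu_j$ are at most $\varepsilon_0$, the solution exists and satisfies
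$$0\le h_j\le1-\mu_j,\qquad |\chi|\le K_2(|\operatorname{Im}Y|+\mu_j).\tag{9}$$

We prove by induction that
$$|\rho_k/\rho_{k-1}-1|\le2K_2\varepsilon/\delta.\tag{10}$$
This is trivial for $k\le J$. For small $\varepsilon$, it implies the stated bounds on $\sigma_{k+1}/\sigma_k$. Suppose that step $j>J$ is a growth or bet step, and that the earlier growth steps are well defined and satisfy (9) and (10).

Let $\psi_k=y_k-\sum_lm_l\phi_{k-1-l}$. By (1), $\psi_{k+1}=a\psi_k-\eta\hat g_{k-1}$. By the definition of $m_l$,
$$y_k=\lambda^k\sum_lp_l\rho_{k-1-l}+\psi_k\qquad(J\le k\le j).\tag{11}$$
Lemma 3 and the choice of $J$ show that $|\psi_J|$, $|\psi_{J+1}|$ and $\eta|\hat g_J|$ are at most $\varepsilon\sigma_J$. At earlier growth steps, (6) gives $|\hat g_k|\le|e_{k-1}|\le\varepsilon\sigma_k$. Since the scales increase, the recursion for $\psi$ yields $|\psi_k|\le\varepsilon\sigma_k/\delta$ for $J\le k\le j$.

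The sum in (11) is real, so $|\operatorname{Im}Y|\le\varepsilon/\delta$. Moreover, (10), (11) and $|e_{j-1}|\le\varepsilon\sigma_j$ give $|Y-1|\le K\varepsilon$ and $|U-1/\lambda|\le K\varepsilon$. Finally, $\mu_j\le s\le\varepsilon$. For small $\varepsilon$ we may therefore apply (9), which gives $|\chi|\le2K_2\varepsilon/\delta$ and closes the induction.

We also obtain $|y_j|=\sigma_j|Y|\ge\sigma_j/2$ and, at a growth step, $|w_j|\le\sigma_j|U-Y|\le3\sigma_j$. At growth and cooling steps, $|\nabla f_t(0)|=|H_ty_t|=\mu_t|y_t|\le s$. The bet is a linear loss with a unit gradient. ∎

#### 4.1.3 Charging the cycles.

**Lemma 5.** If $T\ge C\log(2N)$ for a large enough $C$, every cycle ends within its episode, and
$$\mathbb E\sum_{\text{active}}D_t\le C\,\mathbb EW,\qquad \mathbb EW\ge cNT.$$

*Proof.* For a given cycle, let $j^*$ be the step at which cooling begins or the bet is made, and let $Z=1+\sigma_{j^*}$. The scales grow geometrically, so Lemmas 3 and 4 give
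$$Z\le CNT,\qquad j^*\le C\log(2Z),\qquad \sum_{j<j^*}|w_j|\le CZ.$$
During cooling, $|w_t|=\mu_t|x_{t-1}-y_t|\le s$. By (7), $V_t\le CZ$ throughout the cycle, and after $L$ cooling steps
$$V_{t+1}-K_0s/2\le(1-\delta/2)(V_t-K_0s/2).$$
Thus the cycle lasts at most $C\log(2Z)$ steps, which is at most $T/2$ under our assumption on $T$.

Summing (7) over the cycle gives $\sum(1+|y_t|+|y_{t-1}|)\le CZ$. Every active step either follows an active step or begins an episode, where $e_0=0$. Therefore
$$\sum_{\text{active}}D_t\le W+C\sum_{\text{cycles}}Z.$$

Call a cycle *paid* if it has a deviation or a bet. Since $\sigma_{j^*}\ge s$, a deviation gives $Z\le C|e_{j^*-1}|$, and a bet gives $Z\le C|y_\tau|$. Different cycles are charged to different terms of $W$, so $\sum_{\text{paid}}Z\le CW$.

An unpaid cycle has a misfire, so it has $Z\le C$. Any cycle whose first $J$ signs are $+1$ is paid. Given the past at the start of the cycle, this has probability $2^{-J}$. Hence the expected number of cycles is at most $2^J$ times the expected number of paid cycles, and so at most $2^J\,\mathbb E\sum_{\text{paid}}Z$. This proves the first inequality.

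If there is a bet, then $W\ge NT/2$. Otherwise the first $\lfloor T/2\rfloor$ steps of every episode are active. In both cases $W+\sum_{\text{active}}D_t\ge NT/3$, and the second inequality follows from the first. ∎

### 4.2 Proof of Theorem 4.

In this section, $C$ denotes quantities bounded by a polynomial in the parameters listed in the theorem. Shrinking the iterates contributes a negative fourth power of the gradients to the regret. We show that this term dominates the others.

*Proof of Theorem 4.* Lemmas 7 and 8 give
$$\mathrm{MetaRegret}\le\frac{dL}{2\alpha}+\alpha\sum_{i,t}\Big(C_1X_t^3-\frac18\|g_t\|^4\Big),\qquad \sum_{i,t}X_t^4\le C_2\sum_{i,t}(1+\|g_t\|^4).$$
In case (b), the second inequality holds in expectation. Since $C_1X^3-X^4/(8C_2)\le C_1(8C_1C_2)^3$ for all $X\ge0$, the meta-regret, or its expectation, is at most $dL/(2\alpha)+C\alpha NT$. Substituting the value of $\alpha$ proves the theorem. ∎

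#### 4.2.1 Bounding the regret of the shrunken iterates.

**Lemma 6.** At every step, $\|y_t(\Theta)\|\le X_t$ for $\Theta\in\mathcal B$, and $\|G_t\Theta\|\le X_t\|\Theta\|_F$ for all $\Theta$. Furthermore,
$$\|x_t\|\le X_t,\qquad \|g_t\|\le2X_t,\qquad \|w_t\|\le3X_t,\qquad \tfrac34X_t\le X_{t+1}\le(6\Gamma+4)X_t.$$
Throughout a maximal block of off steps starting at time $\tau$, we have $X_t\le Cq^{t-\tau}X_\tau$.

*Proof.* Unroll (3), using $1-\delta/2\le q$ and $q^L\ge\frac34$. This gives the bound on $y_t(\Theta)$. The same computation with zero initial state and input $(u_t,0,0)$ gives the bound on $G_t$. The displayed bounds follow from $\|\nabla f_t(x)\|\le\|x\|+1$ and the recursion
$$X_{t+1}=qX_t+(1-q)(1+R)+(2\Gamma+1)\|w_t\|.$$
At an off step $t>\tau$ of the block we have $x_{t-1}=0$, so $\|w_t\|\le1$ and $X_{t+1}-B/2\le q(X_t-B/2)$. Since $X_t>B$ at off steps, $X_t\le2(X_t-B/2)$. The last claim follows. ∎

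**Lemma 7.** On every admissible sequence,
$$\mathrm{MetaRegret}\le\frac{dL}{2\alpha}+\alpha\sum_{i,t}\Big(CX_t^3-\frac18\|g_t\|^4\Big).$$

*Proof.* Fix $\Theta\in\mathcal B$, and let $\Theta_t$ be the algorithm's parameter at the start of step $t$. At an on step with $t>1$ we have $y_t(\Theta_t)=(1+\alpha X_t^2)x_t$. By convexity,
$$f_t(x_t)-f_t(y_t(\Theta))\le\langle G_t^\top g_t,\Theta_t-\Theta\rangle-\alpha X_t^2\langle g_t,x_t\rangle.$$
The telescoping analysis of online gradient descent (Zinkevich, 2003) bounds the sum of the first terms by $\frac{dL}{2\alpha}+\frac\alpha2\sum X_t^2\|g_t\|^2$. For the second terms, $H_t\succeq H_t^2$ gives
$$\langle g_t,x_t\rangle\ge\|H_tx_t\|^2-\|x_t\|\ge\|g_t\|^2-2\|g_t\|-\|x_t\|\ge\|g_t\|^2-5X_t.$$
So each such step contributes at most
$$\alpha\big(5X_t^3-\tfrac12X_t^2\|g_t\|^2\big)\le\alpha\big(5X_t^3-\tfrac18\|g_t\|^4\big).$$

The first step of an episode has regret zero. An off step has regret $f_t(0)-f_t(y_t(\Theta))\le X_t$. By Lemma 6, an off block starting at $\tau$ has total regret at most $CX_\tau$. This is at most $C\alpha X_\tau^3/\varepsilon$, because $\alpha X_\tau^2>\varepsilon$. At first steps and off steps $\|g_t\|\le1+R$, so their terms $-\frac18\|g_t\|^4$ can be included by enlarging $C$. ∎

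#### 4.2.2 Bounding the disturbances by the observed gradients.

The condition $\Gamma<1$ is used only in the following lemma.

**Lemma 8.** In case (a), $\sum_{i,t}X_t^4\le C\sum_{i,t}(1+\|g_t\|^4)$. In case (b), this holds in expectation.

*Proof.* We begin with (b). By Jensen's inequality, $\sum X_t^4\le C\sum(1+\|w_t\|^4)$. For $t\ge2$, the iterate $x_{t-1}$ is independent of $f_{t-1}$ and $f_t$. Hence $w_t$ and $g_{t-1}$ have the same distribution. Since also $w_1=g_1$, the claim follows.

For (a), consider a maximal block $[t_0,t_1]$ of on steps within an episode. Then $X_{t_0}\le B$. By Lemma 6, the quantities $X_k,x_k,g_k,w_k$ are bounded by $C$ for $t_0\le k\le t_0+3$. By the definition of $X_{t_0}$, so is $w_k$ for $t_0-L\le k<t_0$. These bounds cover all boundary terms below.

*The iterates nearly satisfy (1).* Each update moves $\Theta$ by at most $\alpha X_k\|g_k\|\le2\varepsilon$ in Frobenius norm. For $t_0+3\le k\le t_1$ and $k-3\le j\le k$, it follows that $\|x_j-y_j(\Theta_k)\|\le7\varepsilon X_j$. Substitute these estimates into the recursion (1) for $y_k(\Theta_k)$, and use $H_{k-2}(x_{k-2}-x_{k-3})+w_{k-2}=g_{k-2}$. For $v_k=x_k-ax_{k-1}$ we obtain
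$$\|v_k\|\le\sum_lr_l\|w_{k-1-l}\|+\|g_{k-2}\|+20\varepsilon X_k.\tag{12}$$
The error term uses $7(X_k+X_{k-1}+\frac18X_{k-2}+\frac18X_{k-3})\le20X_k$.

*A weighted energy estimate.* Fix $t\in[t_0+3,t_1]$, and let $\theta=\sqrt{1+\varepsilon^2}$. For a sequence $F$, define
$$[F]^2=\sum_{k=t_0+3}^t\theta^{2(k-t)}\|F_k\|^2.$$
Up to boundary terms, delaying a sequence by $j$ steps multiplies this norm by at most $\theta^j$. Thus (12) and the definition of $X_k$ give
$$[v]\le\Gamma\theta^{L+1}[w]+\theta^2[g]+20\varepsilon[X]+C,\qquad [X]\le\frac{3\theta}{1-q\theta}[w]+C\le\frac{13L}\delta[w]+C.$$
Now let $\tilde v_k=x_{k-1}-ax_k$. Since $f_k$ is quadratic,
$$w_k=H_k\tilde v_k+ag_k+\delta\nabla f_k(0),$$
and so $[w]\le[\tilde v]+[g]+C$. Summing (2) with our weights gives
$$[\tilde v]^2\le[v]^2+(\theta^2-1)[x]^2+C,$$
and so $[\tilde v]\le[v]+\varepsilon[X]+C$. Combining the four estimates,
$$[w]\le\Big(\Gamma\theta^{L+1}+\frac{273L\varepsilon}\delta\Big)[w]+3[g]+C.$$
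Since $\theta^{L+1}\le1+4L\varepsilon$, the choice of $\varepsilon$ makes the coefficient in parentheses at most $(1+\Gamma)/2$. Therefore $X_t\le[X]\le C(1+[g])$.

*Summing over time.* By the Cauchy–Schwarz inequality,
$$X_t^4\le C\Big(1+\sum_{k=t_0+3}^t\theta^{2(k-t)}\|g_k\|^4\Big).$$
Summing over $t$ proves the required bound for the on blocks. By Lemma 6, an off block starting at $\tau$ contributes at most $CX_{\tau-1}^4$. The step $\tau-1$ ends an on block, so this contribution is covered as well. ∎

## 5 Conclusion.

For adversarial convex quadratics, the minimax meta-regret against the benchmark (1) has order $\sqrt{NT}$ below gain one. Above gain one it is at least linear, once episodes have logarithmic length. The cause is the evaluation of each new loss at the previous iterate. If $w_t$ is replaced by $g_t$ in (1) and in the definition of $X_t$, Lemma 8 follows from Jensen's inequality alone, and Algorithm 1 attains $O(\sqrt{NT})$ on every admissible sequence at every gain.

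Three questions remain open. We do not determine the rate at $\Gamma=1$. For the scalar class of Theorem 3(b), we locate the threshold only between $1$ and $1+\delta/2$. Finally, against randomized players our sharp lower bound uses an adaptive adversary, and we do not know whether an oblivious one can reach the same threshold.
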